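# Bidding with Prefix or Symmetric Side Information: The Long-Horizon Bandit Regret of Every Such Graph, up to log log Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Waniek, Tran-Thanh and Michalak modelled the repeated dollar auction as an adversarial bandit in which a strategy reveals the rewards of its prefixes, or of its neighbours in a random graph. We ask what regret each individual graph forces in this model. For a set $S$ of strategies, let $d(S)$ be the average number of members of $S$ revealed by a member of $S$, and put

$$\Lambda_\kappa=\max_{S}\frac{|S|}{d(S)}\,(1+\ln d(S))^\kappa .$$

For $K\ge2$ strategies, arbitrary rewards in $[0,1]$ and $T\ge374K^3$ rounds, we prove that the minimax regret is $\sqrt{\Lambda_2T}$ for every partial order and $\sqrt{\Lambda_1T}$ for every undirected graph with self-loops. These formulas hold up to factors $O((\log\log K)^2)$ and $O(\log\log K)$, respectively. For a fixed random graph with edge probability $v\ge1/K$ we obtain, with high probability, the exact order $\sqrt{T\ln(eKv)/v}$. The upper bounds hold for all $T$, but come from the minimax theorem and do not give an efficient algorithm.

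**Keywords:** dollar auction; feedback graphs; minimax regret; partial orders

## 1. INTRODUCTION

A party that faces the same rival many times learns more from each confrontation than its result. It also learns what it would have paid had it backed down earlier. Shubik's dollar auction [18], in which both the winner and the loser pay their bids, is the standard model of such conflicts. O'Neill [15] solved it for rational players with known budgets.

Waniek, Tran-Thanh and Michalak [19] dropped all assumptions about the opponent. They treated $K$ bidding strategies as the arms of a bandit with side information [13], since playing a strategy reveals the outcome of each of its *prefixes*. They also considered side information given by a random graph. Their central concern was how much the structure of a given set of strategies helps the bidder.

They measured this structure by the independence number $\alpha$ of the graph, as does most later work. For long horizons the regret is $\Omega(\sqrt{\alpha T})$ [13]. It is $O(\sqrt{\alpha T}\log(KT))$ on directed graphs [1] and $O(\sqrt{\alpha T\log(eK/\alpha)})$ on undirected ones [6]. Chen, He and Zhang [4] found the exact order for disjoint unions of cliques. These results do not say where in the remaining range a given graph lies.

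We answer this question, up to doubly logarithmic factors, for both kinds of graph that arise in [19]. Specifically, for $T\ge374K^3$:

- On every partial order, and hence on every prefix graph, the minimax regret is $\sqrt{\Lambda_2T}$ up to a factor $O((\log\log K)^2)$.
- On every undirected graph with self-loops it is $\sqrt{\Lambda_1T}$ up to a factor $O(\log\log K)$.
- On the random graph $G(K,v)$ with $v\ge 1/K$ it is $\Theta(\sqrt{T\ln(eKv)/v})$ with probability at least $1-3/K$.

Thus the regret is governed by large *sparse* sets, of which independent sets are only the extreme case.

Our lower bounds concern the bandit formulation, in which rewards are arbitrary. Actual auction payoffs have more structure, and for them we claim only the upper bounds. We do not treat directed graphs other than partial orders.

Section 2 gives the definitions, and Section 3 states the main theorem and the meta-strategy. Section 4 proves the upper bound for partial orders, Section 5 both lower bounds, and Section 6 the upper bounds for undirected and random graphs. Related work, conclusions and a notation table follow.

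## 2. PRELIMINARIES

### 2.1 The Dollar Auction

Two players with budget $b$ bid in turns. A strategy $f$ maps a state $(x,y)$, consisting of the last bids of the player and of her opponent, to $f(x,y)\in\{y,\dots,b\}$. The value $y$ means that she does not bid. Strategy $g$ is a *prefix* of $f$ if in every state $g(x,y)\in\{f(x,y),y\}$. Playing $f$ reveals the outcome of all its prefixes [19, Lemma 1].

**LEMMA 1.** *The prefix relation is a partial order. Every partial order on $K<b$ elements is the prefix order of some set of strategies.*

PROOF. The relation is the product, over states, of the order in which not bidding lies below every bid and distinct bids are incomparable. Given an order $\preceq$ on $\{1,\dots,K\}$, let $f_a$ pass in the states $(0,i)$ with $1\le i\le K$ and $i\not\preceq a$, and raise by one elsewhere. Then $f_{a'}$ is a prefix of $f_a$ exactly when $a'\preceq a$. □

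### 2.2 The Multi-Armed Bandit Model

Let $G$ be a known directed graph, with all self-loops, on a set $\mathcal S_0$ of $K\ge2$ strategies. In round $t$ an adversary, who may use the earlier plays, fixes rewards $r_i(t)\in[0,1]$. The player chooses $a_t$ and sees $r_i(t)$ for all $i$ with $a_t\to i$. The regret of a meta-strategy $A$ is

$$U_A(T)=\max_{i}\ \mathbb E\sum_{t=1}^T\big(r_i(t)-r_{a_t}(t)\big).$$

The minimax regret $U^*(T)$ is the infimum over $A$ of the supremum over adversaries. We call $G$ *symmetric* if it is undirected. We call it a *partial order* if $a\to i$ means $i\preceq a$ for a partial order $\preceq$.

Put $L=\lceil\ln(K+2)\rceil\ge2$, so that $\ln L$ has order $\log\log K$. The letters $c,C$ denote positive universal constants that may change from line to line. For a function $w$ and a set $A$ we write $w(A)=\sum_{i\in A}w(i)$.

### 2.3 Standard Tools

*Dilworth's theorem* [5] says that a partial order splits into $\alpha$ chains. Its weighted form says that, for $w\ge0$, the chains can be given nonnegative weights of total $\max_A w(A)$, the maximum being over antichains, so that the chains through each $i$ have total weight $w(i)$. Consequently, for $w,w'\ge0$,

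$$\sum_i w(i)w'(i)\le\max_{\text{antichains }A}w(A)\cdot\max_{\text{chains }H}w'(H).\tag{1}$$

*Ville's inequality* says that a nonnegative martingale started at $x$ ever reaches $y$ with probability at most $x/y$.

Finally, $U^*(T)\ge c\sqrt{\alpha T}$ for $T\ge374\alpha^3$. For $\alpha\ge2$ this is [13, Theorem 4], applied after making all edges undirected. For $\alpha=1$ it is the classical bound for two experts.

## 3. META-BIDDING ALGORITHM

### 3.1 Sparse Sets of Strategies

Let $\nu(S)$ count the ordered pairs $(a,i)\in S^2$ with $a\to i$, including $a=i$. For nonempty $S$ put $d(S)=\nu(S)/|S|\in[1,|S|]$, and define $\Lambda_1,\Lambda_2$ as in the abstract. An independent set shows that $\Lambda_\kappa\ge\alpha$. Turán's theorem gives $|S|/d(S)\le2\alpha$.

**THEOREM 2.** *Let $T\ge374K^3$. If $G$ is a partial order, then*

$$c\sqrt{\Lambda_2T}\le U^*(T)\le C(\ln L)^2\sqrt{\Lambda_2T}.$$

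*If $G$ is symmetric, then*

$$c\sqrt{\Lambda_1T}\le U^*(T)\le C\ln L\,\sqrt{\Lambda_1T}.$$

*The upper bounds hold for every $T$.*

This combines Theorems 8, 10 and 11 below.

For example, compare two orders of width $\alpha$, height $m\ge2$ and size $K=\alpha m$. For $\alpha$ unrelated chains, $\Lambda_2=\Theta(\alpha\ln^2m)$. For $m$ antichains stacked one above another, every $S$ with $|S|\ge2\alpha$ has $d(S)\ge|S|/4$, so $\Lambda_2=\Theta(\alpha+\ln^2K)$. When $m=\alpha$, their regrets differ by a factor $(\log K)^{1-o(1)}$.

### 3.2 Posterior Sampling

Suppose that the adversary and a benchmark strategy $I$ are drawn from a known joint prior. Let $\mathcal F_t$ be the player's history after round $t$, and put $p_t(i)=\mathbb P(I=i\mid\mathcal F_{t-1})$. Each $p_t(i)$ is a martingale. *Posterior sampling* draws $a_t\sim p_t$, independently of $(I,r(t))$ given $\mathcal F_{t-1}$. Define

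$$\xi_t(i)=r_i(t)-\mathbb E[r_i(t)\mid\mathcal F_{t-1}],\qquad \Delta_t(i)=\max\{0,\ \mathbb E[\xi_t(i)\mid\mathcal F_{t-1},I=i]\}.$$

Terms with $p_t(i)=0$ are omitted from sums, and for them $\Delta_t(i)=0$. A sequence $X=(X_t)$ of sets is *predictable* if $X_t$ is determined by $\mathcal F_{t-1}$. Its share of the regret is

$$\mathcal R(X)=\mathbb E\sum_{t}\sum_{i\in X_t}p_t(i)\Delta_t(i).$$

**LEMMA 3.** *If posterior sampling has $\mathcal R(\mathcal S_0)\le u$ for every prior with binary rewards, then $U^*(T)\le u$.*

PROOF. We have $\mathbb E[r_I(t)-r_{a_t}(t)\mid\mathcal F_{t-1}]\le\sum_ip_t(i)\Delta_t(i)$, so the expected regret against $I$ is at most $u$. With binary rewards there are finitely many deterministic meta-strategies, and finitely many pairs of a deterministic adversary and a benchmark. The minimax theorem therefore gives one randomised meta-strategy with regret at most $u$ against all pairs. For rewards in $[0,1]$, feed it independent Bernoulli variables whose means are the observed rewards. □

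In Sections 4 and 6 we fix a prior and bound $\mathcal R$.

## 4. BIDDING WITH PREFIX NEIGHBOURHOODS

In this section $G$ is a partial order. Let $\uparrow\!A$ be the set of elements above or equal to some element of $A$. Let $Z_V(\lambda)=\sum_A\lambda^{|A|}$, summed over all antichains $A\subseteq V$, including the empty one.

The idea is as follows. A strategy that causes regret accumulates statistical evidence in its favour. If each observation is credited to a single chain, counting antichains limits the total evidence on any antichain. It then remains to share the observations among chains.

### 4.1 Counting Antichains

**LEMMA 4.** *For $0<\lambda\le1$ we have $\ln Z_{\mathcal S_0}(\lambda)\le C\Lambda_2/(1+\ln(1/\lambda))$.*

PROOF. Let $n(d)$ be the largest size of a set with $d(S)\le d$. The function $x/(1+\ln x)^2$ falls from $1$ to $e/4$ on $[1,e]$ and then increases. Hence

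$$n(d)\le2\Lambda_2\,d/(1+\ln d)^2.\tag{2}$$

Let $d$ be a positive integer and $|V|>2n(d)$. At most $n(d)$ elements of $V$ have at most $d$ elements of $V$ weakly above them, and the same holds with "below". So some $x\in V$ has more than $d$ of each. An antichain cannot contain both an element $\succ x$ and an element $\preceq x$. Thus $Z_V\le Z_{V'}+Z_{V''}$ for two sets of size at most $|V|-d$.

Put $F(N)=\max_{|V|\le N}\ln Z_V(\lambda)$. For $d<K$ we have $n(2d)\ge d$, so iterating this split gives

$$F(2n(2d))\le F(2n(d))+\lceil2n(2d)/d\rceil\le F(2n(d))+3n(2d)/d.$$

For $d=2^k$, the last term is at most $C\Lambda_2/(1+k)^2$ by (2).

Start at $k_0=\lfloor\log_2(1/\lambda)\rfloor$. The trivial bound $F(N)\le\lambda N$ and (2) give $F(2n(2^{k_0}))\le C\Lambda_2/(1+k_0)^2$. Sum over $k\ge k_0$ until $2^k\ge K$, at which point $n(2^k)=K$. □

Fix a partition of $\mathcal S_0$ into $\alpha$ chains, called *ladders*. For an integer $h\ge1$, an *$h$-net* $R$ contains, from each ladder, the elements whose positions lie in one residue class modulo $h$. The *representative* $\sigma(i)$ is the lowest element of $R$ in the ladder of $i$ with $\sigma(i)\succeq i$, if there is one. Each $v\in R$ represents at most $h$ strategies.

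**LEMMA 5.** *For every $h$ there is an $h$-net with $\ln Z_R(2eh)\le C\Lambda_2/(1+\ln h)$.*

PROOF. For $h=1$ use $\ln Z_R(2e)\le\ln Z_R(1)+\alpha\ln(2e)$ and Lemma 4.

For $h\ge2$ choose the residue classes independently and uniformly. An antichain meets each ladder at most once, so $\mathbb EZ_R(\sqrt h)=Z_{\mathcal S_0}(h^{-1/2})$. Take a net for which $Z_R(\sqrt h)$ is at most this mean. Since $2eh\le h^{7/2}$, we have $Z_R(2eh)\le Z_R(\sqrt h)^7$. Apply Lemma 4. □

### 4.2 Evidence

**LEMMA 6.** *Let $R,\sigma$ be given by Lemma 5. Let $X_t$ be predictable sets of strategies that have representatives, with $\mathbb P(I\in\bigcup_tX_t)\le\mu$. Let $\rho_t:R\to[\epsilon,1]$ be predictable, where $\epsilon>0$, and put*

$$\pi_t(v)=p_t\big(X_t\cap\sigma^{-1}(v)\big)/\rho_t(v).$$

*Suppose that, for constants $\beta,y$ and in every round:*

1. *$\pi_t(A)\le p_t(\uparrow\!A)$ for every antichain $A\subseteq R$;*
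2. *$\sum_{v\in H}(\rho_t(v)-\epsilon)\le\beta$ for every chain $H\subseteq\sigma(X_t)$;*
3. *$\epsilon|X_t|\le y$.*

*Then*

$$\mathcal R(X)^2\le CT\Big(\frac{\beta\Lambda_2}{1+\ln h}+yL\Big)\,\mu\ln(1+L/\mu).$$

PROOF. *Crediting one chain.* Adjoin to $R$ pairwise incomparable elements $a^*$, one for each $a\in\mathcal S_0$, with $a^*$ above exactly those $v\in R$ that satisfy $v\preceq a$. Give $v$ weight $\pi_t(v)$ and $a^*$ weight $p_t(a)$. By condition 1 the heaviest antichain has weight $1$.

The weighted Dilworth theorem gives a probability distribution on chains. The starred elements have total weight $1$, so almost surely the chain contains exactly one of them, with law $p_t$. Draw the chain conditionally on containing $a_t^*$, and delete that element. This gives a chain $H_t\subseteq R$ lying weakly below $a_t$, with

$$\mathbb P(v\in H_t\mid\mathcal F_{t-1})=\pi_t(v).$$

Add $H_t$ to $\mathcal F_t$. The draw uses independent coins, so $p_t,\xi_t,\Delta_t$ are unchanged. Given the past, $H_t$ is independent of $(I,r(t))$.

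Set $z_0(i)=1$ and

$$z_t(i)=z_{t-1}(i)\Big(1+\tfrac14\Delta_t(i)\,\xi_t(i)\,\mathbf 1[i\in X_t,\ \sigma(i)\in H_t]\Big).$$

When the indicator is $1$ we have $i\preceq\sigma(i)\preceq a_t$, so the reward is observed. Thus $z_t(i)$ is a positive martingale. Put

$$m_t(i)=1+\ln^+z_{t-1}(i),\qquad M_t(v)=\max_{i\in\sigma^{-1}(v)}m_t(i).$$

*Antichains carry little evidence.* Take strategies whose representatives are distinct and form an antichain. At most one of their martingales moves in any round, so their product is a martingale. Also,

$$\exp\Big(\max_AM_t(A)\Big)\le\sum_A\prod_{v\in A}\Big(e\sum_{i\in\sigma^{-1}(v)}(1+z_{t-1}(i))\Big),$$

where $A$ ranges over the antichains of $R$. Expanding the product shows that the right side has mean at most $Z_R(2eh)$. By Jensen's inequality,

$$\mathbb E\max_AM_t(A)\le\frac{C\Lambda_2}{1+\ln h},\qquad \mathbb E\max_i\ln^+z_t(i)\le\ln(1+K)\le L.\tag{3}$$

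*The benchmark gains evidence.* Let $\phi(u)=u$ for $u\le0$ and $\phi(u)=\ln(1+u)$ for $u\ge0$. Write $m=1+u^+$, so that $\phi'(u)=1/m$. Within distance $1/3$ of $u$, the function $\phi'$ is Lipschitz with constant $3/(2m)$. For $|x|\le1/4$ we have $\ln(1+x)\ge x-x^2$ and $|\ln(1+x)|\le\frac43|x|$. Hence

$$\phi(u+\ln(1+x))-\phi(u)\ge(x-3x^2)/m.$$

Take $x=\Delta_t(i)\xi_t(i)/4$. Given the past and $I=i$, the mean of $x-3x^2$ is at least $\Delta_t(i)^2/16$. Summing over rounds,

$$\mathbb E\sum_t\sum_{i\in X_t}\frac{p_t(i)\,\pi_t(\sigma(i))\,\Delta_t(i)^2}{m_t(i)}\le16\,\mathbb E\,\phi(\ln z_T(I))\le16\mu\ln(1+L/\mu).\tag{4}$$

For the last step, note that $z_T(I)=1$ outside an event of probability at most $\mu$. Apply Jensen's inequality on that event, then (3) and the monotonicity of $x\ln(1+L/x)$.

*Conclusion.* Write $\rho_t=(\rho_t-\epsilon)+\epsilon$. By (1) and conditions 2 and 3,

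$$\sum_{i\in X_t}\frac{p_t(i)\,m_t(i)}{\pi_t(\sigma(i))}\le\sum_{v\in\sigma(X_t)}\rho_t(v)M_t(v)\le\beta\max_AM_t(A)+y\max_im_t(i).$$

Take expectations using (3), sum over $t$, and combine with (4) by Cauchy–Schwarz. □

### 4.3 Sharing the Observations

**LEMMA 7.** *Let $B_1\subseteq\dots\subseteq B_T$ be predictable, with $\mathbb P(I\in B_T)\le\mu$. There are predictable sets $B'_1\subseteq\dots\subseteq B'_T$ with $\mathbb P(I\in B'_T)\le\mu/2$ and*

$$\mathcal R(B\setminus B')\le C(\ln L)^{3/2}\sqrt{\Lambda_2T\,\mu\ln(1+L/\mu)}.$$

PROOF. Let $h_0=1$, $h_1=L$ and $h_{j+1}=h_j^2$ for $j\ge1$. Let $J\ge0$ be least with $h_{J+1}\ge K$. Then $J+1=O(\ln L)$. For each *level* $j\in\{0,\dots,J\}$ take the $h_j$-net $R_j$ and the map $\sigma_j$ of Lemma 5, and put

$$\epsilon_j=h_{j+1}^{-3},\qquad\beta_j=2(J+1)(1+\ln(1/\epsilon_j)).$$

Level $j$ keeps a *resistance* $\rho(v)$ for each $v\in R_j$, initially $\epsilon_j$. It also keeps a *load* for each strategy, initially $0$. Both persist between rounds. At this level a strategy is *light* if its load is at most $\beta_j$, and $v\in R_j$ is *open* if it is light and $\rho(v)<1$.

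At the start of round $t$ put $D^J=B_t$, and perform the following steps for $j=J,\dots,0$.

1. While some antichain $A$ of open elements satisfies
$$p_t(\uparrow\!A)<\sum_{v\in A}p_t\big(D^j\cap\sigma_j^{-1}(v)\big)/\rho(v),$$
choose one by a fixed rule. Add $\epsilon_j$ to the resistance of every $v\in A$ and to the load of every element of $\uparrow\!A$.
2. If $j\ge1$, let $X_t^j$ be the members of $D^j$ that have an open representative, and let $D^{j-1}$ be the other light members of $D^j$. If $j=0$, let $X_t^0$ be all light members of $D^0$.

The loop ends, because resistances are multiples of $\epsilon_j$ and stop growing at $1$. Let $B'_t$ be the strategies that are now not light at some level. Then $B_t\setminus B'_t\subseteq\bigcup_jX_t^j$.

*The benchmark usually stays light.* All updates are predictable. Summing over the updates of level $j$ in all rounds, the expected final load of $I$ is

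$$\mathbb E\sum\epsilon_j\,p_t(\uparrow\!A)\le\mathbb E\sum\mathbf 1[I\in D^j,\ \sigma_j(I)\in A]\,\frac{\epsilon_j}{\rho(\sigma_j(I))}\le\mu\sum_{k=1}^{1/\epsilon_j}\frac1k.$$

Indeed, a nonzero term requires $I\in B_T$, and it equals $1/k$ when the resistance rises from $k\epsilon_j$ to $(k+1)\epsilon_j$. Markov's inequality and a union bound over the levels give $\mathbb P(I\in B'_T)\le\mu/2$.

We now check the conditions of Lemma 6 for $X^j$, with $\rho_t$ the resistances after step 1.

*Condition 1.* For $j\ge1$ this follows from the exit condition of the loop, as $\pi_t$ vanishes outside the open elements. For $j=0$, an antichain may also contain light elements $v$ of resistance $1$. Each adds at most $p_t(v)$ to $\pi_t(A)$. It adds at least $p_t(v)$ to $p_t(\uparrow\!A)$, because it lies above no other member of $A$.

*Condition 2.* Take a chain of light elements of $R_j$. An update raises the resistance of at most one of them. When it does, it raises the load of the top element by the same amount. So the total added resistance on the chain is at most $\beta_j$.

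*Condition 3.* We bound $|D^{j-1}|$ for $j\ge1$. Load is monotone in $\preceq$, so the light elements of a ladder form a bottom segment. Fewer than $h_j$ of them lack a light representative. Every other member of $D^{j-1}$ in the ladder has a light representative of resistance $1$. By the previous paragraph, the ladder has at most $2\beta_j$ such representatives. Hence

$$|D^{j-1}|\le\alpha h_j(2\beta_j+1).$$

Since $L\le h_j$ and $\beta_j=O(h_j\ln L)$, we get $\epsilon_{j-1}|D^{j-1}|L=O(\alpha\ln L)$. At the top level, $\epsilon_JKL\le1$. So at every level we may take $yL=O(\Lambda_2\ln L)$.

Finally, $\beta_j/(1+\ln h_j)$ is $O(\ln L)$ for $j\ge1$ and $O(\ln^2L)$ for $j=0$. Apply Lemma 6 at each level and add the resulting bounds on $\mathcal R(X^j)$. □

### 4.4 Regret Analysis

**THEOREM 8.** *For every partial order and every $T$, $U^*(T)\le C(\ln L)^2\sqrt{\Lambda_2T}$.*

PROOF. Start from $B_t=\mathcal S_0$ and apply Lemma 7 repeatedly, using $\mathcal R(B)\le\mathcal R(B\setminus B')+\mathcal R(B')$. After $g$ steps the remaining share is at most $T2^{-g}$, which tends to zero. Moreover,

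$$\sum_{g\ge0}\sqrt{2^{-g}\ln(1+2^gL)}=O(\sqrt{\ln L}).$$

Lemma 3 completes the proof. □

## 5. BIDDING AGAINST A HIDDEN BONUS

We now show that a sparse set can hide one better strategy.

### 5.1 The Hiding Lemma

Let $S$ have $N\ge d/4$ members, each revealed by at most $d$ members of $S$. Assume that $d$ exceeds a large universal constant $d_0$. Put $D=d^{1/8}$, and split $S$ into at most $D$ *groups*.

Under the baseline $\mathbb P_0$, rewards outside $S$ are zero. Rewards in $S$ are independent Bernoulli variables with prescribed means in $[1/4,1/2]$. Under $\mathbb P_i$, for $i\in S$, the mean of $i$ in round $t$ is raised by a *bonus* $\delta_t(i)\in[0,\gamma]$, where $\gamma\le1/4$. The bonus depends on $i$ only through its group, and $\sum_t\delta_t(i)=W$ for all $i$.

For a given meta-strategy put

$$x_t(a)=\sum_{i\in S:\,a\to i}\delta_t(i)^2,\qquad Q=\mathbb E_0\sum_{t:\,a_t\in S}x_t(a_t),\qquad T_{\rm out}=\mathbb E_0\,|\{t:a_t\notin S\}|.$$

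**LEMMA 9.** *Suppose that*

$$Q\le\frac{N\ln d}{1000},\qquad TD^3\gamma^2\le N,\qquad D\gamma^2T_{\rm out}\le1,\qquad D\gamma T\le\frac{NW}4.$$

*Then $\frac1N\sum_{i\in S}\mathbb E_i\sum_t\delta_t(i)\mathbf 1[a_t=i]\le W/2$.*

PROOF. Let $\ell_t(i)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after round $t$. It at most doubles in a round. Let $\bar\ell_t(i)\le2D$ be this ratio frozen when it first exceeds $D$.

For $a\in S$ and a group, let $F$ be the members of the group that $a$ reveals. Call $a$ *hot* from the first time that $\bar\ell_t(F)>2|F|+D^2$ for some group. Rewards are independent, so $\prod_{i\in F}(1+\bar\ell_t(i)/(2D))$ is a $\mathbb P_0$-martingale. It starts at no more than $e^{|F|/(2D)}$ and is always at least $2^{\bar\ell_t(F)/(2D)}$. By Ville's inequality, $a$ ever becomes hot with $\mathbb P_0$-probability at most $D2^{-D/2}$.

Say that $i$ is *exposed* once $\ell_t(i)>D$ or some member of $S$ revealing $i$ is hot. Let $\zeta_i$ be the round in which this happens, or $T$ if it does not. Since $\ell_{\zeta_i}(i)\le2D$, exposure through a hot strategy has $\mathbb P_i$-probability at most $2dD^22^{-D/2}$.

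Put $k_i=\mathbb E_i\ln\ell_{\zeta_i}(i)$. One observation of $i$ has Kullback–Leibler divergence at most $6\delta_t(i)^2$. Therefore

$$\sum_ik_i\le6\,\mathbb E_0\sum_t\sum_{i\in S:\,a_t\to i}\mathbf 1[t\le\zeta_i]\,\ell_{t-1}(i)\,\delta_t(i)^2 .$$

The inner sum is zero if $a_t\in S$ is already hot. It is at most $2x_t(a_t)+D^3\gamma^2$ for any other $a_t\in S$, and at most $ND\gamma^2$ if $a_t\notin S$. So the average of $k_i$ is at most $0.012\ln d+12$.

As $x\ln(1/x)\le1$, we have $\mathbb E_i\ln^+\ell_{\zeta_i}(i)\le k_i+1$. Hence $\mathbb P_i(\ell_{\zeta_i}(i)>D)\le8(k_i+1)/\ln d$. For large $d_0$, the average probability of exposure is thus at most $1/4$.

The bonus collected after exposure therefore averages at most $W/4$. Up to round $\zeta_i$ we have $\ell_{t-1}(i)\le D$, so the bonus collected until then averages at most $D\gamma T/N\le W/4$. □

### 5.2 Regret Analysis

**THEOREM 10.** *Let $T\ge374K^3$. Then $U^*(T)\ge c\sqrt{\Lambda_1T}$ for symmetric graphs and $U^*(T)\ge c\sqrt{\Lambda_2T}$ for partial orders, even against oblivious adversaries.*

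PROOF. Let $S^*$ attain the relevant $\Lambda_\kappa$, and put $d=2d(S^*)$. If $d\le d_0$, then $\Lambda_\kappa=O(\alpha)$ and the bound of Section 2.3 suffices.

Otherwise, let $S$ be the members of $S^*$ revealed by at most $d$ members of $S^*$. Then $N=|S|\ge|S^*|/2\ge d/4$. Put $\psi=N/d\in[1/4,K/d]$. It suffices to force regret $c\sqrt{\psi T\ln^\kappa d}$.

**Symmetric graphs.** Use one group, baseline means $1/2$, and the constant bonus $\gamma=\sqrt{\psi\ln d/(1000T)}$. Then $W=\gamma T$. If $T_{\rm out}>W$, the regret under $\mathbb P_0$ exceeds $W/2$.

Otherwise $D\gamma^2T_{\rm out}\le D\gamma^3T\le D(\ln d/d)^{3/2}\le1$. Symmetry gives $x_t(a)\le d\gamma^2$ for $a\in S$, and so $Q\le N\ln d/1000$. The other two conditions of Lemma 9 follow from $D^3\ln d\le d$ and $4D\le N$. Hence the regret under some $\mathbb P_i$ is at least $W/2$.

**Partial orders.** Each strategy now has a deadline, and its bonus grows as the deadline approaches. Let

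$$n=\lfloor D\rfloor,\qquad\tau=\lfloor T/(2n)\rfloor,\qquad\gamma=\sqrt{\psi n/\tau},\qquad\theta=\frac n{16\gamma d}.$$

Split the first $2n\tau$ rounds into epochs of length $\tau$. Let $u(i)\le d$ count the members of $S$ weakly above $i$, and put $i$ in group $g(i)=\lceil nu(i)/d\rceil\in\{1,\dots,n\}$. In epochs $g(i),\dots,g(i)+n-1$ its bonuses are $\gamma/n,\gamma/(n-1),\dots,\gamma$. They are zero otherwise. The end of the last of these epochs is its *deadline*. With $\mathsf H=\sum_{k\le n}1/k$,

$$W=\tau\gamma\mathsf H\ge\tfrac1{16}\sqrt{\psi T}\ln d.$$

Give $a\in S$ the baseline mean $1/2-\theta x_t(a)$. Thus a strategy pays a *price* proportional to what it reveals.

We have $\gamma^2\le4n^2\psi/T$, and so $(n\psi\gamma)^2\le4n^4/d^3\le d^{-2}$. It follows that $\gamma\le1/4$ and $\theta x_t(a)\le n\psi\gamma/16\le1/4$. Moreover,

$$TD^3\gamma^2\le4D^5\psi\le N,\qquad D\gamma^2W=D\mathsf H\,n\psi\gamma\le1,\qquad D\gamma T\le4D^2W\le NW/4.$$

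A minimal element of $S$ pays a total price of at most $2\theta\tau\gamma^2\le nW/d$. So the regret under $\mathbb P_0$ is at least $\theta Q+T_{\rm out}/2-nW/d$. Also $\theta N\ln d=\tau\gamma\ln d/16\ge W/16$. Hence, for large $d_0$, this regret is at least $cW$ if $Q>N\ln d/1000$ or $T_{\rm out}>W$. In the remaining case Lemma 9 applies.

We next bound the prices paid before the deadlines. Fix $i\in S$ and an integer $k\ge0$, and let

$$Y=\{a\in S:\ a\succeq i,\ g(i)-g(a)\le k\}.$$

If $a$ is maximal in $Y$, then $u(i)\ge u(a)+|Y|-1$ by transitivity. Also $u(i)-u(a)\le(k+1)d/n$. So $|Y|\le2(k+1)d/n$. For $a\succeq i$ we have $0\le g(i)-g(a)<n$, and summation by parts gives

$$\sum_{a\in S:\,a\succeq i}\frac1{1+g(i)-g(a)}\le\frac{2d\,\mathsf H}n .$$

For such $a$, the sum of $\delta_t(i)^2$ up to the deadline of $a$ is at most $2\tau\gamma^2/(1+g(i)-g(a))$. Hence the price that a member of $S$ pays up to its own deadline averages at most $4\theta\tau\gamma^2d\,\mathsf H/n=W/4$.

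Finally, let adversary $i$ follow $\mathbb P_i$ until the deadline of $i$, and give all strategies reward zero afterwards. Until then the player earns, in expectation, at most $1/2$ per round plus the bonus she collects. Strategy $i$ earns $1/2$ per round, plus $W$, minus its price. The regret averaged over $i$ is at least $W-W/4-W/2=W/4$. □

## 6. BIDDING WITH SYMMETRIC AND RANDOM NEIGHBOURHOODS

### 6.1 Regret Analysis

For integers $k\ge0$ put $\psi_k=\max_S|S|/\max\{d(S),2^k\}$. This sequence is nonincreasing, and $\psi_k\le K2^{-k}$.

**THEOREM 11.** *For every symmetric graph and every $T$,*

$$U^*(T)\le C\sqrt T\sum_{j\ge0}\sqrt{2^j\psi_{2^j-1}}\le C\ln L\,\sqrt{\Lambda_1T}.$$

PROOF. Every set $Y$ satisfies $|Y|\le2^{k+4}\psi_k+\nu(Y)/2^{k+4}$, as one sees by comparing $d(Y)$ with $2^{k+4}$. So, for a random set $Y$,

$$\mathbb E\nu(Y)\le2^{k+3}\,\mathbb E|Y|\quad\Longrightarrow\quad\mathbb E|Y|\le2^{k+5}\psi_k.\tag{5}$$

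Let $P_t(i)=\sum_{a\to i}p_t(a)$. For integers $k,w\ge0$ define the cell

$$X_t^{k,w}=\{i:\ 2^{-w-1}<P_t(i)\le2^{-w},\ \ 2^k\le P_t(i)/p_t(i)<2^{k+1}\}.$$

The cells partition the support of $p_t$. With $\eta=2^{-w-k}$, the members of a cell satisfy $\eta/4<p_t(i)\le\eta$.

*Few strategies ever enter a cell.* Let $Y=\bigcup_tX_t^{k,w}$. At the time when $i$ first enters, its neighbours, including itself, have total mass at most $2^k\eta$. By Ville's inequality, the expected number of them that enter then or later is at most $4\cdot2^k$. By symmetry, every edge within $Y$ can be charged to the endpoint that entered first. Hence the premise of (5) holds.

Optional stopping at the entry times also gives $(\eta/4)\,\mathbb E|Y|\le1$. Together,

$$\eta\,\mathbb E|Y|\le C\min\{1,2^{-w}\psi_k\}.\tag{6}$$

*Each of them yields little information.* Fix $i\in X_t^{k,w}$ and condition on $\mathcal F_{t-1}$. Write $p,P,\Delta,\xi$ for the quantities of round $t$, and put $p'=p_{t+1}(i)$ and $\omega=\mathbf 1[a_t\to i]$. If $\Delta>0$, then

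$$\mathbb E[(p'-p)\xi\omega]=Pp\Delta,\qquad\mathbb E[(p'+\eta)\omega]=P(p+\eta).$$

By Cauchy–Schwarz, the concave function $\varphi(x)=x/(x+\eta)$ satisfies

$$\varphi(p)-\mathbb E\varphi(p')=\frac{\eta}{(p+\eta)^2}\,\mathbb E\frac{(p'-p)^2}{p'+\eta}\ge\frac{\eta Pp^2\Delta^2}{(p+\eta)^3}\ge\frac{pP\Delta^2}{32\eta}.$$

The supermartingale $\varphi(p_t(i))$ loses at most $1$ in expectation after $i$ first enters. With (6), this gives

$$\mathbb E\sum_t\sum_{i\in X_t^{k,w}}p_t(i)P_t(i)\Delta_t(i)^2\le C\min\{1,2^{-w}\psi_k\}.\tag{7}$$

*The cells have little mass.* Fix $t$ and put $X=\bigcup_{k'\ge k}X_t^{k',w}$. Sample each $i\in X$ independently with probability $p_t(i)/\eta\le1$. The sample $Y'$ has $\mathbb E\nu(Y')\le(1+2^k)\,\mathbb E|Y'|$. By (5), $2^wp_t(X)\le32\psi_k$. Hence

$$\sum_{i\in X}p_t(i)/P_t(i)\le C\min\{2^w,\psi_k\}.\tag{8}$$

*Summation.* Fix $j$, put $\bar\psi=\psi_{2^j-1}$, and take together the $2^j$ values of $k$ with $2^j-1\le k<2^{j+1}-1$. For each $w$, apply Cauchy–Schwarz to (7) and (8). The share of the regret of these cells is at most

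$$C\sum_{w\ge0}\sqrt{T\,2^j\min\{2^w,\bar\psi\}\min\{1,2^{-w}\bar\psi\}}\le C\sqrt{T2^j\bar\psi},$$

because the terms decay geometrically on both sides of $2^w=\bar\psi$. Lemma 3 gives the first inequality of the theorem.

The function $(1+\ln x)/x$ decreases for $x\ge1$, so $(k+1)\psi_k\le2\Lambda_1$. There are $O(\ln L)$ indices $j$ with $2^j-1<2\log_2K$. For the others $\psi_k\le2^{-k/2}$, and their terms sum to $O(1)$. □

Some doubly logarithmic gap is unavoidable with this formula. For $j=0,\dots,J$, take $2^{J-j}$ disjoint cliques of size $2^{2^j}$. For large $T$ the regret is $\Theta(\sqrt{J2^JT})$ by [4], and $J=\Theta(\log\log K)$. Yet $\Lambda_1=O(2^J)$. To see this, let $d=d(S)$. The cliques of size at most $\sqrt d$ hold at most $2^{J+1}\sqrt d$ vertices. The other cliques number $q=O(2^J/(1+\ln d))$, and they hold at most $\sqrt{qd|S|}$ members of $S$ by Cauchy–Schwarz. So $|S|\le2^{J+2}\sqrt d+4qd$.

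### 6.2 Random Neighbourhood

On the random graphs of [19] there is no gap.

**COROLLARY 12.** *Let $1/K\le v\le1$, and join each pair of strategies independently with probability $v$, once for all rounds. With probability at least $1-3/K$, for all $T\ge374K^3$,*

$$U^*(T)=\Theta\Big(\sqrt{T\ln(eKv)/v}\Big).$$

PROOF. Put $s_0=64\ln(eKv)/v$. By Chernoff's bound, the probability that some set of size $s\ge s_0$ spans fewer than half its expected number of edges is at most

$$\sum_{s\ge s_0}(eK/s)^se^{-vs(s-1)/16}\le\sum_{s\ge s_0}(64eKv)^{-s}\le(eKv)^{-s_0}\le1/K.$$

Otherwise, all such sets have $d(S)\ge v|S|/2$. Hence $\psi_k\le s_02^{-k}+\min\{2/v,K2^{-k}\}$.

The first term contributes $O(\sqrt{s_0})$ to the sum in Theorem 11. So does the second, since it is at most $2/v$ for all $k$ and at most $2^{-k/2}/v$ for $k\ge2\log_2(2Kv)$.

By Chebyshev's inequality, there are at most $K^2v$ edges with probability at least $1-2/K$. Then $d(\mathcal S_0)\le3Kv$, so $\Lambda_1\ge\ln(eKv)/(3v)$. Apply Theorem 10. □

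Adding prefix edges to the random graph preserves the upper bound. For $v=1/2$ the regret is $\Theta(\sqrt{T\log K})$, whereas the bound of [6] gives $O(\sqrt T\log K)$.

## 7. RELATED WORK

### 7.1 The Dollar Auction

Following [18, 15], the one-shot auction has been studied with spiteful players [20] and with three active bidders [14]. The bandit formulation, the prefix relation and the use of random neighbourhoods in this auction are due to [19].

### 7.2 Multi-Armed Bandits with Side Information

The model is due to Mannor and Shamir [13]. Upper bounds in terms of $\alpha$ and $K$ appear in [1, 6, 21]. Kocák and Carpentier [9] describe the regret at all horizons up to logarithmic factors. For long horizons their rate is $\sqrt{\alpha T}$, so it does not distinguish between the graphs that we separate.

The closest work is that of Chen, He and Zhang [4]. They bound the regret by expressions of the form $\sqrt{T\sum_k\log(1+|S_k|)}$, from above for clique covers and from below for mutually non-adjacent sets. Both bounds can be loose. For example, on the $n\times n$ rook's graph, mutually non-adjacent sets use disjoint rows and columns, so their lower bound is of order $\sqrt{nT}$. Theorem 10 gives $\Omega(\sqrt{nT\log n})$, which is tight by [6].

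Kocák, Neu and Valko [10] study random observations that are redrawn in every round. Gatmiry and Schneider [7] study transitive graphs on rounds rather than on actions. Zuo [22] proves a lower bound with a full logarithmic factor for ordered experts under two-point feedback, a different observation model.

### 7.3 Sources of the Techniques

The information-theoretic analysis of posterior sampling is due to Russo and Van Roy [17]. Its use for adversarial problems through the minimax theorem follows Bubeck et al. [2], and potentials other than entropy are used in [11, 21].

Lemma 4 combines the central-element search of Linial and Saks [12] with the container method of Kleitman and Winston [8]. The updates in Lemma 7 are in the style of online primal–dual algorithms [3]. The comparison of a baseline with a mixture of alternatives also appears in [4]. The grouping by deadlines was suggested by Patel's ordered partitions of posets [16].

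## 8. CONCLUSIONS

We determined the long-horizon minimax regret of the bandit model of [19], up to doubly logarithmic factors, for every prefix graph and every symmetric graph. In both cases it is set by a trade-off between the size and the density of a set of strategies. For random graphs we found its exact order.

Three questions remain open. The first is to attain our upper bounds with an efficient meta-strategy. The second is to find a finer quantity that is tight up to constants. The third is to treat all directed graphs.

## APPENDIX

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal S_0,\ K,\ T$ | Available strategies, their number, number of rounds |
| $\alpha,\ L$ | Independence number, $\lceil\ln(K+2)\rceil$ |
| $\nu(S),\ d(S)$ | Number of revealing pairs in $S$, and its average per member |
| $\Lambda_1,\ \Lambda_2$ | Complexity of a symmetric graph, of a partial order |
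| $U^*(T)$ | Minimax regret |
| $I,\ p_t,\ \Delta_t$ | Benchmark, its posterior, conditional advantage |
| $\mathcal R(X)$ | Share of the regret of predictable sets $X$ |
| $Z_V(\lambda)$ | Generating function of the antichains of $V$ |
| $R,\ \sigma,\ \rho$ | Net, representative, resistance |
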